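# OPTIMAL LARGE AND MODERATE DEVIATIONS FOR THE KIEFER–WOLFOWITZ PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which bounds $\mathbb P(|\hat\theta_n-\theta|>\varepsilon)\le Ce^{-nI(\varepsilon)}$ can hold at many accuracies $\varepsilon$ at once, when the minimum point $\theta$ of a function is sought from noisy function values. Take Gaussian errors and functions of one variable whose central difference quotients of width $c$ grow linearly away from $\theta$, up to a bias of order $c^{p-1}$ with $p>2$. The optimal exponents are the functions $I$ with $I(0)=I'(0)=0$, with $I'$ nonnegative and convex, and with
$$\int_0^\infty I(\varepsilon)\,\varepsilon^{-q-1}\,\mathrm d\varepsilon\le\kappa,$$
where $q=2p/(p-1)$ and $\kappa$ is explicit. Each is attained by a Robbins–Monro recursion. Every sequential procedure is dominated by one of them at all small $\varepsilon$ well above its median error. Both statements hold up to a constant prefactor and a factor arbitrarily close to 1 in $\varepsilon$. Up to constant factors in $\varepsilon$, they extend to strongly convex functions of smoothness $p\ge2$ on $\mathbb R^d$. We deduce integral tests for the attainable large deviation rates and confidence bounds and, in the one-dimensional model, the exact region of moderate deviation rates on polynomial scales.

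*Keywords:* Kiefer–Wolfowitz problem; Robbins–Monro process; exponential inequality; large deviation; moderate deviation

2020 Mathematics Subject Classification: Primary 62L20; Secondary 60F10, 62C20

## 1. Introduction

Kiefer and Wolfowitz [11] posed the following problem. A function $f$ has an unknown minimum point $\theta$. We choose points $x_1,x_2,\dots$ one after another, observe
$$W_i=f(x_i)+V_i \tag{1.1}$$
with random errors $V_i$, and report an estimate $\hat\theta_n$ after $n$ observations. Their solution adapts the recursion
$$X_{k+1}=X_k-a_kY_k \tag{1.2}$$
of Robbins and Monro [15]. In [15], $Y_k$ is an unbiased observation of $M(X_k)$, where $M$ is the function whose zero is sought. In [11], $M=f'$ and $Y_k$ is a difference quotient formed from observations at $X_k\pm c_k$, with $c_k\to0$.

Derman [6], Burkholder [3], and Sacks [16] proved asymptotic normality for the Kiefer–Wolfowitz procedure. Fabian [9] accelerated it by using higher-order differences. For functions of smoothness $p$, the best possible order of the error is $n^{-1/q}$, where
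$$q=\frac{2p}{p-1};$$
see Chen [5], Polyak and Tsybakov [14], and Akhavan, Pontil, and Tsybakov [1]. These results describe errors of typical size.

Rare errors are better understood when $M$ itself is observed. Miao and Dong [13] considered (1.2) with $a_k=a/k$, bounded errors, and
$$K_1\le \frac{M(x)}{x-\theta}\le K_2,\qquad |M''|\le M_0. \tag{1.3}$$
They obtained an exponential bound on $\mathbb P(|X_n-\theta|>\varepsilon)$ for every $\varepsilon>0$. For $aM'(\theta)>1$ they also obtained a moderate deviation principle on every polynomial scale between $n^{-1/2}$ and $1$. Hult, Lindhe, Nyquist, and Wu [10] proved sample path large deviation principles for general stochastic approximations. Van Parys [18] found the optimal failure exponent for convex minimization from noisy subgradients.

In [13], one recursion serves all accuracies and all confidence levels. We ask how far this is possible in the model (1.1), allowing arbitrary sequential procedures. An error of size $\varepsilon$ is best detected by observations at distance of order $\varepsilon^{1/(p-1)}$ from $\theta$, so different accuracies compete for the same observations.

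Our main result describes this competition exactly, for Gaussian errors and a one-dimensional class with $p>2$. Let $\mathcal I$ be the set of continuously differentiable functions $I$ on $[0,\infty)$ such that $I(0)=I'(0)=0$, $I'$ is nonnegative and convex, and
$$\int_0^\infty \frac{I(\varepsilon)}{\varepsilon^{q+1}}\,\mathrm d\varepsilon\le\kappa, \tag{1.4}$$
with $\kappa$ given in (2.2). Fix $\eta\in(0,1)$.

- For each $I\in\mathcal I$, a recursion of the form (1.2) has error probability at most $C\exp(-nI((1-\eta)\varepsilon))$, for all $n$ and $\varepsilon$.
- For each procedure and each $n$, there is an $I\in\mathcal I$ such that the worst-case error probability is at least $C^{-1}\exp(-nI((1+\eta)\varepsilon))$. This holds for all small $\varepsilon$ that exceed a constant multiple of the worst-case median error.

An exponent of order $\varepsilon^q$ is attainable at any one prescribed accuracy, but (1.4) forbids it at all accuracies together. This conclusion extends to the usual smooth, strongly convex classes in any fixed dimension. For example, the bound
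$$|\hat\theta_n-\theta|\le C\Big(\frac{\Psi(\log(1/\delta))}{n}\Big)^{1/q}\quad\text{with probability at least }1-\delta,$$
with $\Psi$ nondecreasing, can be achieved without knowledge of $\delta$ if and only if $\int^\infty \mathrm du/\Psi(u)<\infty$. We know of no earlier characterization of the attainable tails in the Kiefer–Wolfowitz problem.

Several ingredients are classical. The lower bound rests on Bahadur's change of measure [2]. Making many alternatives share one sampling budget is also the idea behind the logarithmic loss found by Carpentier and Locatelli [4] in best-arm identification. Our weighted means are minimax linear estimators in the sense of Sacks and Ylvisaker [17] and Donoho [8], and we combine them in the spirit of Lepskii [12]. Devroye, Lerasle, Lugosi, and Oliveira [7] separated single from multiple confidence levels in mean estimation. Their obstruction comes from heavy tails, whereas ours occurs with Gaussian errors.

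In Section 2 we give the assumptions, prove the exponential inequality and its converse, and extend both to several variables. We then derive the large and moderate deviation results.

## 2. Main results

### 2.1. Assumptions and notation

Fix $p\ge2$, $0<K_1<K_2$, and positive numbers $L,M_0,R,\sigma$. These model constants are known.

In a *procedure*, $x_i$ is a measurable function of $W_1,\dots,W_{i-1}$, and $\hat\theta_n$ is a measurable function of $W_1,\dots,W_n$. Both may also use an auxiliary random variable independent of the errors.

**Assumption 2.1.** *The errors $V_i$ are independent and identically distributed, and $\mathbb Ee^{\lambda V_1}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.*

By *Gaussian errors* we mean the case $V_1\sim N(0,\sigma^2)$. Let $S(z)$ denote the closed interval with endpoints $K_1z$ and $K_2z$.

**Assumption 2.2.** *The function $f\colon\mathbb R\to\mathbb R$ is differentiable, and there is a $\theta\in[-R,R]$ such that, for all $x\in\mathbb R$ and $c>0$,*
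$$\operatorname{dist}\Big(\frac{f(x+c)-f(x-c)}{2c},\,S(x-\theta)\Big)\le Lc^{p-1}. \tag{2.1}$$

Put $\ell=\lceil p\rceil-1$ and $[f]_p=\sup_{x\ne y}\|D^\ell f(x)-D^\ell f(y)\|/|x-y|^{p-\ell}$.

**Assumption 2.3.** *The function $f\colon\mathbb R^d\to\mathbb R$ is $K_1$-strongly convex with $K_2$-Lipschitz gradient, and its minimum point satisfies $|\theta|\le R$. If $p>2$, then also $[f]_p\le M_0$.*

We write $\mathcal F$ and $\mathcal H$ for the classes defined by Assumptions 2.2 and 2.3, respectively.

**Remark 2.1.** Letting $c\to0$ in (2.1) gives $f'(x)\in S(x-\theta)$, so $\theta$ is the minimum point. Each of the following conditions implies (2.1).

(a) The function $M=f'$ satisfies (1.3). By Taylor's formula, we may take $p=3$ and $L=M_0/6$.

(b) We have $K_1\le f''\le K_2$ and $|f(\theta+c)-f(\theta-c)|\le2Lc^p$ for all $c>0$. The quotient in (2.1) then has $x$-derivative in $[K_1,K_2]$, and its modulus at $x=\theta$ is at most $Lc^{p-1}$. Evenness conditions of this kind go back to [3] and [16].

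For a given procedure and class, define the worst-case tail and median error by
$$P_n(\varepsilon)=\sup_f\mathbb P_f(|\hat\theta_n-\theta|>\varepsilon),\qquad \varepsilon_n^*=\inf\{\varepsilon\ge0\colon P_n(\varepsilon)\le\tfrac12\}.$$
Note that $q>2$. We set
$$c_q=\frac{2}{q(q-1)(q-2)},\qquad \kappa=\frac{K_1^q}{\sigma^2(2L)^{q-2}\,q(q-1)(q-2)}. \tag{2.2}$$
For a probability measure $\mu$ on $[0,\infty)$, which will be a distribution of widths, let
$$I_\mu(\varepsilon)=\frac1{2\sigma^2}\int(K_1\varepsilon c-2Lc^p)_+^2\,\mu(\mathrm dc).$$

**Lemma 2.1.** *The following statements are equivalent:*

(i) $I\in\mathcal I$;

(ii) *$I(\varepsilon)=\int(\varepsilon-t)_+^2\,\nu(\mathrm dt)$ for a measure $\nu$ on $(0,\infty)$ with $c_q\int t^{2-q}\,\nu(\mathrm dt)\le\kappa$;*

(iii) *$I=I_\mu$ for a probability measure $\mu$ on $[0,\infty)$.*

*Every such $I$ is convex and satisfies*
$$I(u\varepsilon)\ge u^2I(\varepsilon)\quad(u\ge1),\qquad I(\varepsilon)\le q\kappa\varepsilon^q. \tag{2.3}$$

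*Proof.* The conditions defining $\mathcal I$, apart from (1.4), say that $I(\varepsilon)=\int(\varepsilon-t)_+^2\,\nu(\mathrm dt)$ for a locally finite measure $\nu$ on $[0,\infty)$. Here $2\nu([0,t])$ is the right derivative of $I'$ at $t$. We have
$$\int_0^\infty(\varepsilon-t)_+^2\,\varepsilon^{-q-1}\,\mathrm d\varepsilon=c_qt^{2-q},$$
which is infinite at $t=0$. Hence (i) and (ii) are equivalent.

The function $I_\mu$ has this form, with $\nu$ the image of $K_1^2c^2\mu(\mathrm dc)/(2\sigma^2)$ under $t=2Lc^{p-1}/K_1$. This is a one-to-one correspondence between measures on $(0,\infty)$. Since $(p-1)(q-2)=2$, it gives
$$c_q\int t^{2-q}\,\nu(\mathrm dt)=\kappa\,\mu((0,\infty)).$$
Any remaining mass of $\mu$ can be placed at $0$, so (ii) and (iii) are equivalent.

Convexity and the first inequality in (2.3) follow from (ii). The second follows from (1.4) and the monotonicity of $I$. □

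Below, $C\ge1$ denotes a constant whose value may change from line to line. In Subsections 2.2–2.4, it never depends on $n$, $\varepsilon$, $I$, or the procedure.

### 2.2. Exponential inequality

We first show that every member of $\mathcal I$ is attainable.

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $p\ge2$ and $\eta\in(0,1)$. There is a constant $C$, depending only on $\eta$ and the model constants, with the following property. For every $I\in\mathcal I$, some procedure satisfies, on the class $\mathcal F$,*
$$P_n(\varepsilon)\le C\exp\big(-nI((1-\eta)\varepsilon)\big)\qquad\text{for all }n\ge1,\ \varepsilon>0.$$

**Remark 2.2.** The procedure is (2.6) below. It is a batched and projected form of (1.2) with gain $1/(K_1k)$, and it depends on neither $n$ nor $\varepsilon$. Each $Y_k$ combines difference quotients of many widths by means of the next lemma.

**Lemma 2.2.** *Let $\eta\in(0,1)$, let $\tau_j>0$ and $\beta_j\ge0$ for $1\le j\le m$, and put*
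$$D(e)=\Big(\sum_{j=1}^m\tau_j(e-2\beta_j)_+^2\Big)^{1/2}.$$
*There is a Borel function $Y$ of $(y_1,\dots,y_m)$, depending only on these parameters, with the following property. Suppose that $S$ is a compact interval and $y_j=v_j+z_j$, where the $v_j$ are deterministic, $\operatorname{dist}(v_j,S)\le\beta_j$, and the $z_j$ are independent with $\mathbb E\exp(\lambda z_j)\le \exp(\lambda^2/(2\tau_j))$ for all $\lambda$. Then, for all $e>0$,*
$$\mathbb P\big(\operatorname{dist}(Y,S)>(1+\eta)e\big)\le C_\eta\exp\Big(-\frac{D(e)^2}{2(1+\eta)^2}\Big),$$
*where $C_\eta$ depends only on $\eta$.*

*Proof.* The function $D$ is continuous and unbounded, $D(0)=0$, and $D(e)/e$ is nondecreasing. For $i\ge0$, let $s_i=(1+\eta)^i$ and define $e_i$ by $D(e_i)=s_i$. Then $e_i/s_i$ is nonincreasing.

Put $\omega_{ij}=\tau_j(e_i-2\beta_j)_+$ and $\omega_i=\sum_j\omega_{ij}$, and define
$$\hat y_i=\sum_j\frac{\omega_{ij}y_j}{\omega_i},\qquad B_i=\sum_j\frac{\omega_{ij}\beta_j}{\omega_i},\qquad Z_i=\sum_j\frac{\omega_{ij}z_j}{s_i},\qquad \rho_i=\frac{s_i}{\omega_i}.$$
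Since $\sum_j\omega_{ij}^2/\tau_j=s_i^2$, we have $\mathbb P(|Z_i|>z)\le2\exp(-z^2/2)$. The definition of $e_i$ and the convexity of the distance to $S$ give
$$e_i=2B_i+s_i\rho_i,\qquad \operatorname{dist}(\hat y_i,S)\le B_i+\rho_i|Z_i|. \tag{2.4}$$

Let $J_i$ be the closed interval with center $\hat y_i$ and radius $B_i+\eta s_i\rho_i$. Start from $0$ and project successively onto $J_0,J_1,\dots$. With $y^*=\max_j|y_j|$, all centers and all projected points lie in $[-y^*,y^*]$. By the Cauchy–Schwarz inequality $\rho_i\ge(\sum_j\tau_j)^{-1/2}$, so the radii tend to infinity. The point therefore stops moving after finitely many steps. Let $Y$ be its final value.

Fix $k\ge0$, and suppose that
$$|Z_i|\le\max(s_k,\eta s_i)\qquad\text{for all }i\ge k. \tag{2.5}$$
Let $S'$ be the closed $(1+\eta)e_k$-neighborhood of $S$. By (2.4), every point of $J_k$ is within $2B_k+(1+\eta)s_k\rho_k$ of $S$, so $J_k\subset S'$. For $i>k$,
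$$\operatorname{dist}(J_i,S)\le\rho_i(|Z_i|-\eta s_i)_+\le\rho_is_k\le\frac{e_i}{s_i}s_k\le e_k,$$
so $J_i$ meets $S'$. Projection onto an interval that meets $S'$ maps $S'$ into itself. Hence $Y\in S'$.

Since $s_k\ge1$, the probability that (2.5) fails is at most
$$2\exp(-s_k^2/2)\sum_{r\ge0}\exp\Big(-\tfrac12\big(\eta^2(1+\eta)^{2r}-1\big)_+\Big)\le C_\eta \exp(-s_k^2/2).$$
If $D(e)\ge1$, choose $k$ with $s_k\le D(e)<s_{k+1}$. Then $e_k\le e$, and the claim follows. If $D(e)<1$, the claim is trivial for $C_\eta\ge2$. □

*Proof of Theorem 2.1.* We may assume that $I\not\equiv0$. Write $I=I_\mu$. Put $\alpha=\min(\eta,K_1/K_2)$ and
$$N_0=\lceil1/\alpha\rceil,\qquad m_k=\lfloor\alpha N_{k-1}\rfloor,\qquad N_k=N_{k-1}+m_k.$$
Thus $1+\alpha/2\le N_k/N_{k-1}\le1+\alpha$.

Let $X_1=0$. At stage $k$, let $c_{kj}$ be the $(j-\frac12)/m_k$-quantile of $\mu$, for $1\le j\le m_k$, and take one observation at each of $X_k\pm c_{kj}$. For each nonzero width, let $y_j$ be the difference of the two observations divided by $2c_{kj}$. Form the statistic of Lemma 2.2 with
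$$\tau_j=2c_{kj}^2/\sigma^2,\qquad \beta_j=Lc_{kj}^{p-1},$$
and truncate it to $[-2K_2R,2K_2R]$. Call the result $Y_k$, with $Y_k=0$ if all widths vanish. Set
$$X_{k+1}=\Pi\Big(X_k-\frac{m_k}{K_1N_k}Y_k\Big), \tag{2.6}$$
where $\Pi$ is the projection onto $[-R,R]$. If exactly $T$ stages are complete after $n$ observations, let $\hat\theta_n=X_{T+1}$. Note that $n\le2N_{T+1}\le2(1+\eta)N_T$.

We first bound the error of one stage. Let
$$\Delta_k=K_1^{-1}\operatorname{dist}(Y_k,S(X_k-\theta)).$$
The truncation interval contains $S(X_k-\theta)$. Hence truncation does not increase this distance, and $\Delta_k\le4K_2R/K_1$.

For any interval $J$, the number of $j$ with $c_{kj}\in J$ differs from $m_k\mu(J)$ by at most $1$. The function $c\mapsto(K_1tc-2Lc^p)_+^2$ has intervals as its superlevel sets, and it is bounded by a constant for $t\le4K_2R/K_1$. Integrating over levels gives, for these $t$,
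$$\tfrac12D(K_1t)^2=\frac1{\sigma^2}\sum_j(K_1tc_{kj}-2Lc_{kj}^p)_+^2\ge2m_kI(t)-C.$$

Put $U_k=\Delta_k/(1+\eta)^2$, and let $\mathcal G_{k-1}$ be generated by the first $k-1$ stages. By (2.1), Lemma 2.2 applies conditionally on $\mathcal G_{k-1}$. Use it with $e=(1+\eta)K_1t$. Together with (2.3) and the bound on $\Delta_k$, it gives
$$\mathbb P(U_k>t\mid\mathcal G_{k-1})\le Ce^{-2m_kI(t)}\qquad\text{for all }t>0.$$
As $I$ is continuous, nondecreasing, and unbounded, the variables $\Xi_k=2m_kI(U_k)$ satisfy
$$\mathbb P(\Xi_k>z\mid\mathcal G_{k-1})\le Ce^{-z},\qquad z>0. \tag{2.7}$$

We next follow these errors through the recursion. We can write $Y_k=\lambda_k(X_k-\theta)+r_k$ with $\lambda_k\in[K_1,K_2]$ and $|r_k|=K_1\Delta_k$. The gain in (2.6) is at most $1/K_2$, so
$$N_k|X_{k+1}-\theta|\le N_{k-1}|X_k-\theta|+m_k\Delta_k. \tag{2.8}$$
For $0\le i<T$, let $w_i=m_{T-i}/N_T$. Then $\sum_iw_i\le1$ and $w_i\le(1+\alpha/2)^{-i}$. Summing (2.8), we obtain
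$$|\hat\theta_n-\theta|\le\frac{N_0R}{N_T}+(1+\eta)^2\sum_{i<T}w_iU_{T-i}. \tag{2.9}$$

Fix $t>0$ and put $\Lambda=2N_TI(t)$. We claim that
$$\mathbb P_f\big(|\hat\theta_n-\theta|>(1+\eta)^4t\big)\le Ce^{-(1-\eta)\Lambda}. \tag{2.10}$$
By enlarging $C$, we may assume that $\Lambda$ exceeds any given constant. By (2.3), $N_Tt\ge N_T^{1/q}t\ge(\Lambda/(2q\kappa))^{1/q}$. We may therefore assume that $\Lambda\ge1$ and $N_0R/N_T\le\eta t$.

Choose an integer $B$ such that $\sum_{i>B}(1+i)^{1/2}(1+\alpha/2)^{-i/2}\le\eta$. With indices restricted to $i<T$, consider the event
$$\sum_{i\le B}\Xi_{T-i}\le\Lambda,\qquad \Xi_{T-i}\le\Lambda+i\quad\text{for all }i>B. \tag{2.11}$$
By (2.7), $\mathbb E(e^{(1-\eta)\Xi_k}\mid\mathcal G_{k-1})\le C$. Markov's inequality for the first condition and a union bound for the others show that (2.11) fails with probability at most $Ce^{-(1-\eta)\Lambda}$.

On the event (2.11), convexity and $I(0)=0$ give
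$$I\Big(\sum_{i\le B}w_iU_{T-i}\Big)\le\sum_{i\le B}w_iI(U_{T-i})\le I(t).$$
Since $I(t)>0$, it follows from (2.3) that $\sum_{i\le B}w_iU_{T-i}\le t$. For $i>B$ we have $w_iI(U_{T-i})\le(1+i)I(t)$, and (2.3) gives $U_{T-i}\le t\sqrt{(1+i)/w_i}$. Hence $\sum_{i>B}w_iU_{T-i}\le\eta t$. The right-hand side of (2.9) is thus at most $\eta t+(1+\eta)^3t\le(1+\eta)^4t$, which proves (2.10).

Finally, (2.3) gives
$$(1-\eta)\Lambda\ge\frac{1-\eta}{1+\eta}\,nI(t)\ge nI\Big(t\sqrt{\tfrac{1-\eta}{1+\eta}}\Big).$$
The theorem follows by running the construction with a smaller $\eta$. □

### 2.3. Converse inequality

**Theorem 2.2.** *Let the errors be Gaussian, and let $p>2$ and $\eta\in(0,1)$. There are constants $C$ and $\varepsilon_0>0$, depending only on $\eta$ and the model constants, with the following property. For every procedure and every $n$, there is an $I\in\mathcal I$ such that, on the class $\mathcal F$,*
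$$P_n(\varepsilon)\ge C^{-1}\exp\big(-nI((1+\eta)\varepsilon)\big)\qquad\text{for all }\varepsilon\text{ with }C\varepsilon_n^*<\varepsilon\le\varepsilon_0.$$

**Remark 2.3.** Given a procedure and a sample size, apply Theorem 2.1 to this $I$. Throughout the stated range, the worst-case tail of the resulting recursion at $(1+\eta)\varepsilon/(1-\eta)$ is at most a constant times that of the given procedure at $\varepsilon$. In this sense the recursions (2.6) form a complete class. The proof below uses only the convex functions of Remark 2.1(b), so both theorems also hold for that smaller class.

**Lemma 2.3.** *Let the errors be Gaussian and let $f=f_0+g$, with $g$ bounded. Let $\mathcal A$ be an event determined by the first $n$ observations and the auxiliary variable, with $\mathbb P_{f_0}(\mathcal A)\ge\frac12$. Put $H=\sum_{i\le n}g(x_i)^2/(2\sigma^2)$. Then, for every $\eta>0$,*
$$-\log\mathbb P_f(\mathcal A)\le(1+\eta)\,\mathbb E_{f_0}(H\mid\mathcal A)+(1+\eta^{-1})\log2.$$

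*Proof.* Let $Q=\sigma^{-2}\sum_{i\le n}g(x_i)(W_i-f_0(x_i))$. The likelihood ratio of $f$ to $f_0$ is $e^{Q-H}$, so Jensen's inequality gives
$$\log\mathbb P_f(\mathcal A)\ge-\log2+\mathbb E_{f_0}(Q-H\mid\mathcal A).$$
Also $\mathbb E_{f_0}e^{-\eta Q-\eta^2H}=1$. A second use of Jensen's inequality gives $\mathbb E_{f_0}(-\eta Q-\eta^2H\mid\mathcal A)\le\log2$. The two inequalities together prove the lemma. □

A sequential procedure adapts its design to $f$. We therefore need one base function that is least favorable at all small accuracies at once.

**Lemma 2.4.** *Let $p>2$ and $\eta>0$. There are $t_0>0$ and functions $f_t\in\mathcal F$, $0\le t\le t_0$, such that $f_t$ has minimum point $t$ and*
$$|f_t(x)-f_0(x)|\le\big((1+\eta)K_1t|x|-2L|x|^p\big)_+,\qquad x\in\mathbb R. \tag{2.12}$$

*Proof.* Choose $\delta\in(0,1)$ so that $K=(1+\delta)K_1<K_2$ and $(1+\delta)/(1-\delta)<1+\eta$. Put $L_0=(1-\delta)L$, and choose $\gamma\in(\frac34,1)$ with $L_0(2\gamma^{1-p}-1)<L$. Let $\zeta$ be a smooth even function with values in $[0,1]$, equal to $1$ on $[-\gamma,\gamma]$ and to $0$ outside $[-1,1]$. Define
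$$s(x)=\operatorname{sgn}(x)|x|^p\zeta(x/\rho),\qquad f_0(x)=\tfrac12Kx^2-L_0s(x).$$
We have $|s''(x)|\le C\min(|x|,\rho)^{p-2}$ with $C$ independent of $\rho$. Fix $\rho>0$ so that $L_0\sup|s''|<\min(K-K_1,K_2-K)$. Then $f_0$ satisfies Remark 2.1(b) with $\theta=0$.

For small $t>0$, let $h=(Kt/(2L_0))^{1/(p-1)}$. As $t\to0$ we have $h\to0$ and, because $p>2$, also $t/h\to0$. Set $f_t=f_0+g$, where
$$g(x)=\zeta(x/h)\big(-Ktx+2L_0s(x)+r(x)\big),\qquad r(x)=L_0\big(s(x-t)-s(x)+s(t)\big).$$
Since $r(0)=0$, the bound on $s''$ gives $|r(x)|\le Ch^{p-2}t|x|$ for $|x|\le h$. On the same interval $Kt|x|\ge2L_0|x|^p$. Hence
$$|g(x)|\le\big((K+Ch^{p-2})t|x|-2L_0|x|^p\big)_+.$$
Dividing the right-hand side by $1-\delta$ gives (2.12) for small $t$.

It remains to verify Remark 2.1(b) for $f_t$. Differentiation gives $|g''|\le Ch^{p-2}$, so $K_1\le f_t''\le K_2$ for small $t$. On $[-\gamma h,\gamma h]$,
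$$f_t(x)=\tfrac12K(x-t)^2+L_0s(x-t)+\text{constant}.$$
Thus the minimum point is $t$. Moreover, $a(c)=\frac12(f_t(t+c)-f_t(t-c))$ equals $L_0c^p$ for $c\le h/2$.

Now let $c\ge h/2$. Put $u=g-L_0s$, so that $a(c)=Ktc+\frac12(u(t+c)-u(t-c))$. We have $|u''|\le Cc^{p-2}$ on $[-c,c+t]$. Replacing $u(t\pm c)$ by $u(\pm c)$ therefore changes $a(c)$ by $O(tc^{p-1})$. The contribution of $r$ is of the same order. Consequently
$$a(c)=L_0s(c)+(1-\zeta(c/h))\big(Ktc-2L_0s(c)\big)+O(t/h)\,c^p,$$
uniformly in $c\ge h/2$. We bound the sum of the first two terms using $Ktc=2L_0c^p(h/c)^{p-1}$.

- For $h/2\le c\le h$, it lies between $L_0c^p$ and $L_0(2\gamma^{1-p}-1)c^p$.
- For $h\le c\le\gamma\rho$, it equals $Ktc-L_0c^p$, whose modulus is at most $L_0c^p$.
- For $c>\gamma\rho$, it equals $Ktc-L_0s(c)$. For small $t$, this is a difference of two numbers in $[0,L_0c^p]$.

By the choice of $\gamma$, we have $|a(c)|\le Lc^p$ for all $c>0$ once $t$ is small. □

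*Proof of Theorem 2.2.* We may assume that $\varepsilon_n^*<\infty$. Take the functions of Lemma 2.4, and let $\mathcal A=\{|\hat\theta_n|\le\varepsilon_n^*\}$. Then $\mathbb P_{f_0}(\mathcal A)\ge\frac12$. Define the probability measure
$$\mu=\frac1n\sum_{i=1}^n\mathbb P_{f_0}\big(|x_i|\in\cdot\mid\mathcal A\big).$$
It does not depend on $\varepsilon$, and $I_\mu\in\mathcal I$ by Lemma 2.1.

Suppose that $\varepsilon>\varepsilon_n^*/\eta$ and $t=(1+\eta)\varepsilon\le t_0$. On $\mathcal A$ we have $|\hat\theta_n-t|>\varepsilon$. Lemma 2.3, (2.12), and (2.3) yield
$$-\log P_n(\varepsilon)\le-\log\mathbb P_{f_t}(\mathcal A)\le(1+\eta)\,nI_\mu((1+\eta)t)+C\le nI_\mu((1+\eta)^3\varepsilon)+C.$$
Starting with a smaller $\eta$ completes the proof. □

**Remark 2.4.** Suppose that $x_n$ and $\hat\theta_n$ both converge in probability to the minimum point under $f_0$, as in a consistent Kiefer–Wolfowitz procedure with $c_k\to0$. The difference $f_t-f_0$ is bounded and continuous and vanishes at $0$, so $\mathbb E_{f_0}H=o(n)$. Lemma 2.3 then gives $n^{-1}\log P_n(\varepsilon)\to0$ for all small $\varepsilon$. Thus, in the setting of Theorem 2.2, no such procedure has exponentially small error probabilities.

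### 2.4. Functions of several variables

**Theorem 2.3.** *Consider the class $\mathcal H$ with $d\ge1$ and $p\ge2$, and define $\mathcal I$ with any fixed $\kappa>0$. There are constants $A,C\ge1$ and $\varepsilon_0>0$ with the following properties.*

(i) *Under Assumption 2.1, for every $I\in\mathcal I$ some procedure satisfies*
$$P_n(\varepsilon)\le Ce^{-nI(\varepsilon/A)}\qquad\text{for all }n\ge1,\ \varepsilon>0. \tag{2.13}$$

(ii) *For Gaussian errors, every procedure, and every $n$, some $I\in\mathcal I$ satisfies*
$$P_n(\varepsilon)\ge C^{-1}e^{-nI(A\varepsilon)}\qquad\text{for }C\varepsilon_n^*<\varepsilon\le\varepsilon_0. \tag{2.14}$$

*Proof.* Replacing $I(\varepsilon)$ by $I(\lambda\varepsilon)$ multiplies the integral in (1.4) by $\lambda^q$. The value of $\kappa$ therefore affects only $A$, and we may define $I_\mu$ with any convenient values of $L$ and $\sigma$.

(i) Choose $\lambda_0,\dots,\lambda_\ell$ such that $\sum_r\lambda_rP(r)=P'(0)$ for all polynomials $P$ of degree at most $\ell$. Let $u_i$ be the $i$th coordinate vector. By Taylor's formula, there is an $L$ such that
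$$\Big|\frac1c\sum_{r=0}^\ell\lambda_rf(x+rcu_i)-\partial_if(x)\Big|\le Lc^{p-1},\qquad f\in\mathcal H.$$
The noise in the observed version of this quotient satisfies the condition of Lemma 2.2 with $\tau=2c^2/\sigma_1^2$, where $\sigma_1^2=2\sigma^2\sum_r\lambda_r^2$. Define $I_\mu$ using $L$ and $\sigma_1$.

In (2.6), form each coordinate of $Y_k$ from these quotients, and let $\Pi$ project onto the ball of radius $R$. Lemma 2.2 applies to coordinate $i$ with $S=\{\partial_if(X_k)\}$. For $0\le a\le1/K_2$ we have the standard contraction
$$|x-\theta-a\nabla f(x)|\le(1-aK_1)|x-\theta|.$$
Hence (2.8) holds with $\Delta_k=|Y_k-\nabla f(X_k)|/K_1$. A union bound over the coordinates gives (2.7) with $U_k=\Delta_k/(\sqrt d\,(1+\eta)^2)$. The proof of (2.10) then applies with the threshold multiplied by $\sqrt d$. Stage $k$ now uses $d(\ell+1)m_k$ observations. Taking $\eta=\frac12$ and using (2.3), we obtain (2.13).

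(ii) Let $K=(K_1+K_2)/2$ and $f_0(x)=K|x|^2/2$. Fix a smooth function $G$, supported in $[-1,1]$, with $G(0)=0$ and $G'(0)=1$. Writing $x^{(1)}$ for the first coordinate, put
$$g_h(x)=\tau h^pG(x^{(1)}/h),\qquad 0<h\le1.$$
For a small fixed $\tau>0$, all the functions $f_0+g_h$ belong to $\mathcal H$.

Given a small $\varepsilon$, choose $h$ so that $\tau h^{p-1}=2K_2\varepsilon$. The gradient of $f_0+g_h$ at $0$ has norm $2K_2\varepsilon$, so its minimum point has norm at least $2\varepsilon$. With $c=|x^{(1)}|$, we have
$$|g_h(x)|\le C\varepsilon c\,\mathbf 1\{c\le h\}\le(K_1A_1\varepsilon c-2Lc^p)_+$$
for a constant $A_1$, because $h^{p-1}$ is a fixed multiple of $\varepsilon$. The proof of Theorem 2.2, with $|x_i^{(1)}|$ in place of $|x_i|$, now gives (2.14). □

### 2.5. Large and moderate deviations

Throughout this subsection the errors are Gaussian. By Theorems 2.1 and 2.2, the statements (2.13) and (2.14) also hold for $\mathcal F$ with $p>2$. We begin with errors of fixed size.

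**Theorem 2.4.** *Consider $\mathcal F$ with $p>2$, or $\mathcal H$ with $p\ge2$. Let $\varphi\colon(0,1]\to(0,\infty)$ be nondecreasing.*

(i) *There is a procedure with $\limsup_{n}n^{-1}\log P_n(\varepsilon)\le-\varphi(\varepsilon)$ for all sufficiently small $\varepsilon$ if and only if*
$$\int_0^1\frac{\varphi(\varepsilon)}{\varepsilon^{q+1}}\,\mathrm d\varepsilon<\infty. \tag{2.15}$$

(ii) *For the class $\mathcal H$, if (2.15) fails, then for every procedure there is a single $f\in\mathcal H$ such that*
$$\liminf_{\varepsilon\to0}\frac{\mathcal E_f(\varepsilon)}{\varphi(\varepsilon)}=0,\qquad\text{where}\quad \mathcal E_f(\varepsilon)=\liminf_{n\to\infty}-\frac1n\log\mathbb P_f(|\hat\theta_n-\theta|>\varepsilon).$$

**Remark 2.5.** Near $0$, the exponent $\varepsilon^q/\log^{\beta}(1/\varepsilon)$ is attainable exactly when $\beta>1$. Part (ii) shows that on $\mathcal H$ this remains true even if all constants may depend on the unknown function.

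*Proof.* (i) Assume (2.15), and let $\nu(\mathrm dt)=\varphi(4At)t^{-3}\mathbf 1\{t\le t_0\}\,\mathrm dt$. For small $t_0$, this measure satisfies Lemma 2.1(ii). Integrating only over $[\varepsilon/4,\varepsilon/2]$ gives $I(\varepsilon)\ge\varphi(A\varepsilon)$ for $\varepsilon\le2t_0$. Now apply (2.13).

Conversely, the stated bound implies that $\varepsilon_n^*\to0$. By (2.14), there are $I_n\in\mathcal I$ with $\varphi(\varepsilon)\le\liminf_nI_n(A\varepsilon)$ for all small $\varepsilon$. Fatou's lemma and (1.4) give (2.15).

(ii) Let $K$ and $G$ be as in the proof of Theorem 2.3(ii). Let $\mathcal U$ be the set of functions $u\in C^\ell(\mathbb R)$ supported in $[-1,1]$ with $[u]_p\le\delta$. By the Arzelà–Ascoli theorem, $\mathcal U$ is compact in the supremum norm. For small $\delta$, every function $f_u(x)=K|x|^2/2+u(x^{(1)})$ belongs to $\mathcal H$, and its minimum point satisfies $|\theta_u|\le\frac12$. By strong convexity, $\theta_u$ is continuous in $u$.

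Suppose that the conclusion fails for some procedure. Then the procedure is consistent at each $f_u$, and $\mathcal U$ is the union over $m\ge1$ of the sets
$$\mathcal U_m=\{u\colon \mathcal E_{f_u}(\varepsilon)\ge\varphi(\varepsilon)/m\text{ for all }\varepsilon\le1/m\}.$$
By Baire's theorem, some $\mathcal U_m$ is dense in a nonempty relatively open set $\mathcal O\subset\mathcal U$. Multiplying a member of $\mathcal O$ by a number slightly below $1$, we find $v\in\mathcal O$ with $[v]_p<\delta$. Let $\pi$ be a vague limit point of the measures $n^{-1}\sum_{i\le n}\mathbb P_{f_v}(x_i^{(1)}\in\cdot)$.

Suppose that $u\in\mathcal U_m$, $\varepsilon\le1/m$, and $|\theta_u-\theta_v|>\varepsilon$. The event $\{|\hat\theta_n-\theta_u|>\varepsilon\}$ has $\mathbb P_{f_v}$-probability tending to $1$. Lemma 2.3 with $\eta=1$ gives
$$\frac{\varphi(\varepsilon)}m\le\frac2{\sigma^2}\int(u-v)^2\,\mathrm d\pi. \tag{2.16}$$
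By density and continuity, (2.16) holds for every $u\in\mathcal O$ and $\varepsilon\le1/m$ with $|\theta_u-\theta_v|>\varepsilon$.

Take $u(z)=v(z)+\tau h^pG((z-\theta_v^{(1)})/h)$, where $\tau[G]_p=\delta-[v]_p$. For small $h$, we have $u\in\mathcal O$ and $|\theta_u-\theta_v|\ge\tau h^{p-1}/K_2$. With $\varepsilon=\tau h^{p-1}/(2K_2)$, inequality (2.16) becomes
$$\frac{\varphi(\varepsilon)}{\varepsilon^q}\le C\int G\Big(\frac{z-\theta_v^{(1)}}h\Big)^2\pi(\mathrm dz),$$
where $C$ does not depend on $h$. Since $G(0)=0$, the integral $\int_0^\infty G(y/h)^2\,\mathrm dh/h$ is bounded uniformly in $y$. Integrating against $\mathrm dh/h$ therefore gives (2.15), a contradiction. □

We now turn to the polynomial scales between $n^{-1/q}$ and $1$. In the last two theorems the procedure may depend on $n$. It may not depend on the scale or on the confidence level.

**Theorem 2.5.** *Consider $\mathcal F$ with $p>2$, and let $r$ be positive and continuous on $[0,1/q]$. There are procedures, one for each $n$, such that for every $s\in(0,1/q)$ and $b_n=n^s$,*
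$$\limsup_{n\to\infty}\frac{\log n}{b_n^q}\log\sup_{f\in\mathcal F}\mathbb P_f\big(n^{1/q}|\hat\theta_n-\theta|>b_n\big)\le-r(s), \tag{2.17}$$
*if and only if*
$$\int_0^{1/q}r(s)\,\mathrm ds\le\kappa.$$

**Remark 2.6.** The best rate common to all these scales is $q\kappa$, at speed $b_n^q/\log n$. For $p=3$, this rate equals $K_1^3/(4L\sigma^2)$.

*Proof.* Write $\varepsilon_{n,s}=n^{s-1/q}$. Suppose that (2.17) holds. Applying it at $s/2$ shows that $\varepsilon_n^*=o(\varepsilon_{n,s})$ for each $s$. Given $\eta$, Theorem 2.2 provides $I_n\in\mathcal I$, independent of $s$, such that
$$r(s)\le\liminf_{n\to\infty}\,(\log n)\,\varepsilon_{n,s}^{-q}\,I_n((1+\eta)\varepsilon_{n,s}).$$
Under the substitution $\varepsilon=\varepsilon_{n,s}$ we have $(\log n)\,\mathrm ds=\mathrm d\varepsilon/\varepsilon$. Fatou's lemma and (1.4) give $\int r\le(1+\eta)^q\kappa$. Let $\eta\to0$.

Conversely, suppose that $\int r\le\kappa$. Define $I_n$ through Lemma 2.1(ii) by the measure
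$$\nu_n(\mathrm dt)=\frac{t^{q-3}}{c_q\log n}\,r\Big(\frac1q+\frac{\log t}{\log n}\Big)\mathbf 1\{n^{-1/q}\le t\le1\}\,\mathrm dt.$$
Then $c_q\int t^{2-q}\,\nu_n(\mathrm dt)=\int r\le\kappa$, so $I_n\in\mathcal I$. Let $\eta_n\to0$ so slowly that the constant in Theorem 2.1 is eventually at most $n$. We have $\int_0^1(1-v)^2v^{q-3}\,\mathrm dv=c_q$. The substitution $t=(1-\eta_n)\varepsilon_{n,s}v$ and dominated convergence therefore give
$$nI_n((1-\eta_n)\varepsilon_{n,s})\sim r(s)\frac{b_n^q}{\log n}.$$
Theorem 2.1 now yields (2.17). □

The final result identifies the confidence bounds that are compatible with the optimal order $n^{-1/q}$.

**Theorem 2.6.** *Consider $\mathcal F$ with $p>2$, or $\mathcal H$ with $p\ge2$. Let $\Psi\colon[1,\infty)\to(0,\infty)$ be nondecreasing. There are a constant $C_0$ and procedures, one for each $n$, such that*
$$P_n\Big(C_0\Big(\frac{\Psi(u)}n\Big)^{1/q}\Big)\le e^{-u}\qquad\text{for all }n\ge1,\ u\ge1, \tag{2.18}$$
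*if and only if $\int_1^\infty\mathrm du/\Psi(u)<\infty$.*

**Remark 2.7.** Using a single atom in the proof below shows that the error bound $C_0(\log(1/\delta)/n)^{1/q}$ is attainable for any one prescribed $\delta\le e^{-1}$. The theorem shows that it is not attainable for all such $\delta$ together. For instance, on $\mathcal H$ with $p=2$, no method that is not given $\delta$ can guarantee $f(\hat\theta_n)-f(\theta)\le C\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$ for all $n$ and $\delta$.

*Proof.* The integral converges if and only if $\Sigma=\sum_{j\ge0}2^j/\Psi(2^j)$ is finite.

Suppose that $\Sigma<\infty$. With $A$ and $C$ as in (2.13), put $B=2+\log C$ and
$$t_j=\Big(\frac{c_qB\Sigma\,\Psi(2^j)}{\kappa n}\Big)^{1/q}.$$
Let $\nu$ be the sum over $j\ge0$ of atoms of mass $B2^j/(nt_j^2)$ at $t_j$. Then $c_q\int t^{2-q}\,\nu(\mathrm dt)=\kappa$, and the corresponding $I\in\mathcal I$ satisfies $nI(2t_j)\ge B2^j$. By (2.13),
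$$P_n(2At_j)\le C\exp(-B2^j)\le\exp(-2^{j+1}).$$
Choosing $j$ with $2^j\le u<2^{j+1}$ proves (2.18).

Conversely, assume (2.18), and put $t_j=C_0(\Psi(2^j)/n)^{1/q}$. Then $\varepsilon_n^*\le t_0\le t_j$. Let $A$, $C$, and $\varepsilon_0$ be as in (2.14), and fix $j_0\ge0$ with $2^{j_0-1}\ge\log C$. Given $j_1>j_0$, take $n$ so large that $2Ct_{j_1}\le\varepsilon_0$. Applying (2.14) at the points $2Ct_j$, we find one $I\in\mathcal I$ such that $nI(2ACt_j)\ge2^{j-1}$ for all $j_0\le j\le j_1$. By monotonicity,
$$nI(\varepsilon)\ge\sum_{j=j_0}^{j_1}2^{j-2}\,\mathbf 1\{\varepsilon\ge2ACt_j\}.$$
Substituting this into (1.4) gives
$$\sum_{j=j_0}^{j_1}\frac{2^j}{\Psi(2^j)}\le4q\kappa(2ACC_0)^q.$$
Since $j_1$ is arbitrary, $\Sigma<\infty$. □
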